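# Exact upper limit of the thermodynamic storage capacity for soft-spin Hopfield models with three-body interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TAP and signal-to-noise treatment of the three-body Hopfield model by Ichiki and Shiino leaves the potential of the neurons free. We determine how much storage capacity this freedom can provide. For $N$ neurons and $\alpha N^2$ random binary patterns, we count a pattern as stored if the free energy has a barrier of order $N$ at a positive overlap with it. We prove that the supremum of the possible loads is $\alpha_*=\max_{s>0}[\mathbb E\tanh(s+\sqrt s z)]^2/2s\approx0.155$, where $z$ is standard Gaussian. Below $\alpha_*$, a double-well potential stores all patterns. Above $\alpha_*$, there is no barrier at any temperature for any continuous potential of faster than cubic growth. The same holds for every energy on states of bounded mean square that depends on the patterns only through the local fields, with an extensive Lipschitz constant. Replica symmetry is not assumed. The proof rests on a cavity inequality for the model with Gaussian crosstalk: above $\alpha_*$, no decoder of that model, whatever its running time, gives a bounded output that is correlated with the pattern and insensitive to the noise in the cue.

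---

The storage capacity of an associative memory is usually computed as the load at which the retrieval solution of the order parameter equations disappears. The equations come from the replica method [1] or from the self-consistent signal-to-noise analysis (SCSNA) [2]. For two-body couplings the answer depends strongly on the neurons, and a non-monotonic transfer function more than doubles it [2,3]. Ichiki and Shiino [4] derived the TAP equation and the SCSNA for three-body couplings and soft spins in a general potential. They observed that their equations remain formally meaningful for a transfer function of any shape, and they postponed the study of the capacity.

Order parameter equations alone cannot tell how large this capacity can be made, because they presuppose replica symmetry. For binary neurons at zero temperature they give $0.126$ [5], and one step of symmetry breaking gives about $0.131$ [6]. Rigorous work has treated particular Hamiltonians. Newman [7] proved that energy barriers exist at small load. Bovier and Niederhauser [8] showed, for even orders of at least four, that the ground state is far from every pattern at large load. Variational formulas for the two-body free energy have appeared recently [9].

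Bounds that hold for many models at once come from inference, starting with Nishimori's argument [10] and including work on spiked tensors [11] and dense Hopfield networks [12]. Such bounds constrain global equilibrium, whereas a retrieval state near capacity is only metastable. Optimality theorems for iterative algorithms [13] cover a bounded number of steps. Our threshold is a known number: $\alpha_*=T_d^2/3$, where $T_d$ is the predicted dynamical temperature of the Ising three-spin glass, which is also the spinodal on the Nishimori line [14]. Barriers on one side of such a threshold are detected by the Franz–Parisi potential [15]. On the other side, one form of shattering has been excluded for the spherical model [16].

Here we prove that above $\alpha_*$ no extensive barrier in the overlap can be created by a continuous potential of faster than cubic growth. Nor can it be created by any Lipschitz cost built from the local fields on a ball of states. We first treat Gaussian crosstalk, where one cavity suffices to bound all cue-insensitive decoders. We then transfer the bound to free energies with Hebbian couplings, and finally construct a potential that works at any given load below $\alpha_*$.

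We consider $P=\lfloor\alpha N^2\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, with couplings and local fields

$$J=\sum_{\mu=1}^PT^\mu,\qquad T^\mu_{ijk}=\frac{\xi_i^\mu\xi_j^\mu\xi_k^\mu}{N^2},\qquad h_i(x)=\sum_{j<k}J_{ijk}x_jx_k. \tag{1}$$

All coupling tensors are symmetric and vanish when two indices coincide. We write $(u,v)=N^{-1}\sum_iu_iv_i$ and $|u|=(u,u)^{1/2}$, while $\|\cdot\|_2$ is the unnormalized Euclidean or Frobenius norm. The overlaps are $m^\mu(x)=(\xi^\mu,x)$, and we abbreviate $\xi=\xi^1$ and $m=m^1$. Constants $C$ do not depend on $N$. An event has overwhelming probability if its complement is less likely than any power of $1/N$.

The Langevin network of Ref. [4] has equilibrium density proportional to $e^{-\mathcal H(x,h(x))}$, where

$$\mathcal H(x,h)=\beta\sum_i\phi(x_i)-\frac\beta3\sum_ix_ih_i. \tag{2}$$

We allow much more. An *admissible model* consists of a measure $\nu$ on the ball $|x|\le L$ and a measurable function $\mathcal H$ such that $e^{-\mathcal H(x,0)}$ is $\nu$-integrable and

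$$|\mathcal H(x,h)-\mathcal H(x,h')|\le LN|h-h'|. \tag{3}$$

Both may depend on $N$ and $\alpha$, but not on the patterns, and $L$ is fixed. This class contains (2) restricted to a ball, with any further pattern-independent interactions. It also contains the cost $\beta N|x-F(h)|$ of a deterministic analog network with a Lipschitz transfer function $F$, monotonic or not.

For an interval $I$ put

$$Z(I)=\int_{m(x)\in I}e^{-\mathcal H(x,h(x))}\,d\nu(x). \tag{4}$$

A *barrier*, with fixed parameters $0<a<b$ and $\epsilon>0$, is the event

$$Z([a,b])<e^{-\epsilon N}Z((b,\infty)). \tag{5}$$

A free-energy well of extensive depth at positive overlap implies (5), even when the well is only metastable.

The threshold is expressed through

$$\psi(s)=\mathbb E\tanh(s+\sqrt s z)=\mathbb E\tanh^2(s+\sqrt s z),\qquad \psi'(s)=\mathbb E\,\mathrm{sech}^4(s+\sqrt s z). \tag{6}$$

These identities are standard, $\psi$ is analytic for $s>0$, and $1-\psi(s)$ is the least mean square error in estimating a uniform sign $\sigma$ from $\sqrt s\,\sigma+z$ [17]. We define

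$$\alpha_*=\max_{s>0}\frac{\psi(s)^2}{2s},\qquad\text{so that}\qquad \psi\!\left(\frac{q^2}{2\alpha}\right)\le\kappa q\quad(q\ge0),\qquad \kappa=\sqrt{\alpha_*/\alpha}. \tag{7}$$

The numerical value $0.155$ is not used in the proofs.

The SCSNA already suggests this number. Its equations contain $m=\mathbb E[\sigma F]$ and $q=\mathbb EF^2$, where $F$ is evaluated at $\sigma m^2/2+\sqrt{\alpha/2}\,qz$. The Cauchy–Schwarz inequality gives $m^2/q\le\psi(m^4/2\alpha q^2)\le\kappa m^2/q$, so $m=0$ when $\kappa<1$. We need a version of this inequality that does not assume the SCSNA.

We begin with Gaussian crosstalk,

$$\tilde J_{ijk}=T^1_{ijk}+\frac{\sqrt\alpha}{N}z_{ijk}\qquad(i<j<k), \tag{8}$$

where the $z_{ijk}$ are independent standard Gaussians. Fix $0<r<1$. A cue $c$ is obtained from $\xi$ by flipping each bit independently with probability $(1-r)/2$. For a scalar or vector function $f(\tilde J,\xi)$, the quantity

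$$\mathcal V(f)=\mathbb E\big|f-\mathbb E[f\mid\tilde J,c]\big|^2 \tag{9}$$

measures how poorly $f$ is determined by the couplings and the cue. For $A>0$ define

$$\rho_N(A)=\max_f\big\{1-\mathbb E(f-\xi_N)^2-A\,\mathcal V(f)\big\}, \tag{10}$$

where $f$ ranges over square-integrable scalar functions. The maximum is attained, lies in $[0,1]$, and is nonincreasing in $A$. Clipping to $[-1,1]$ improves both terms, so the maximizer satisfies $|f|\le1$ and $\mathcal V(f)\le1/A$. Since all sites are equivalent, every vector function $v(\tilde J,\xi)$ obeys

$$\mathbb E\big[2(v,\xi)-|v|^2\big]\le\rho_N(A)+A\,\mathcal V(v). \tag{11}$$

We now take site $N$ as a cavity. Up to Eq. (20), constants depend only on $\alpha$ and $r$. Let $\xi'$ and $c'$ be $\xi$ and $c$ with the last entry set to zero, and let $J'$ be the part of $\tilde J$ that does not involve site $N$. The remaining couplings can be written $\tilde J_{jkN}=\sqrt{2\alpha}\,Y_{jk}/N$ for $j<k<N$, where

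$$Y=\lambda\xi_N\frac{\xi'\xi'^{\mathsf T}}{N}+W,\qquad\lambda=(2\alpha)^{-1/2}. \tag{12}$$

Here $W$ is a standard Gaussian in the space of symmetric matrices with the Frobenius norm. The other entries of $Y$ are auxiliary.

Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law under which $(J',\xi',c')$ is unchanged, while $\xi_N$, $c_N$ and $Y$ are independent of it and of each other, the first two being uniform signs and $Y$ being distributed as $W$. Then

$$\Lambda=\frac{d\mathbb P}{d\mathbb Q}=(1+r\xi_Nc_N)\exp\Big(\lambda\xi_N\frac{\xi'^{\mathsf T}Y\xi'}{N}-\frac{\lambda^2|\xi'|^4}{2}\Big). \tag{13}$$

Both $\mathbb E_{\mathbb Q}\Lambda^2$ and $\mathbb E_{\mathbb P}\Lambda^{-2}$ are bounded in $N$. Define $\mathcal V_{\mathbb Q}$ by (9) under $\mathbb Q$. Using the conditional mean under one law as an estimator under the other, and applying Cauchy–Schwarz, we find for scalar or vector $f$ with $|f|\le1$ that

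$$\mathcal V_{\mathbb Q}(f)\le C\,\mathcal V(f)^{1/2},\qquad \mathcal V(f)\le C\,\mathcal V_{\mathbb Q}(f)^{1/2}. \tag{14}$$

Consider the Markov chain that, at fixed $\tilde J$, draws a cue from the current pattern and then draws a new pattern given the cue, both according to $\mathbb Q$. This is a two-block Gibbs sampler of the kind used in localization schemes [18]. Its operator is

$$\mathsf Kf=\mathbb E_{\mathbb Q}\big[\,\mathbb E_{\mathbb Q}[f\mid\tilde J,c]\,\big|\,\tilde J,\xi\big].$$

It is self-adjoint, satisfies $0\le\mathsf K\le1$, and gives $\mathcal V_{\mathbb Q}(f)=\mathbb E_{\mathbb Q}[f(1-\mathsf K)f]$.

Let $\eta$ be the state after $n\ge1$ steps from $\xi$. Its conditional law depends only on $(J',\xi')$. We adjoin $\eta$ to both $\mathbb P$ and $\mathbb Q$ with this conditional law, which leaves (13) unchanged. For the maximizer $f$ in (10),

$$\mathbb E_{\mathbb Q}\big(f(\tilde J,\xi)-f(\tilde J,\eta)\big)^2=2\,\mathbb E_{\mathbb Q}[f(1-\mathsf K^n)f]\le2n\,\mathcal V_{\mathbb Q}(f).$$

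Hence, by (14) and Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}\big|f(\tilde J,\xi)-f(\tilde J,\eta)\big|\le Cn^{1/2}A^{-1/4}. \tag{15}$$

The function $f(\tilde J,\eta)$ estimates $\xi_N$ from $(J',\eta,Y)$, and we next bound how well this can be done. The matrix

$$M=\mathbb E\big[\xi'\xi'^{\mathsf T}/N\mid J',\eta\big]$$

is positive semidefinite and has trace at most one. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $\delta>0$. Then $\Pi$ has rank at most $1/\delta$. Put $u=\Pi\xi'$, and let $Y^\circ$ be given by (12) with $u$ in place of $\xi'$.

Under $\mathbb P$, the variables $\xi_N$ and $W$ are independent of $(J',\xi',\eta)$. Condition on $(J',\eta,\xi_N)$, and let $p$ and $p^\circ$ be the densities of $Y$ and $Y^\circ$ relative to the law of $W$. If $\xi''$ is a conditionally independent copy of $\xi'$, Gaussian integration gives

$$\mathbb E_W(p-p^\circ)^2=\mathbb E\Big[e^{\lambda^2(\xi',\xi'')^2}-e^{\lambda^2(\xi',\Pi\xi'')^2}\Big]\le C\,\mathbb E\big|(\xi',(1-\Pi)\xi'')\big|\le C\delta^{1/2}. \tag{16}$$

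The equality uses $(\Pi\xi',\Pi\xi'')=(\xi',\Pi\xi'')$. The last step uses $\mathbb E(\xi',(1-\Pi)\xi'')^2=\operatorname{tr}[(1-\Pi)M^2]\le\delta$.

Replacing $Y$ by $Y^\circ$ therefore costs at most $C\delta^{1/4}$ in total variation. Even when $u$ is revealed, $Y^\circ$ is a Gaussian observation of $\xi_N$ with signal-to-noise ratio $|u|^4/2\alpha$. The mean square error of any estimator based on it is thus at least $1-\mathbb E\psi(|u|^4/2\alpha)$. Together with (7) and (15), this yields

$$\rho_N(A)\le\kappa\,\mathbb E|u|^2+C\delta^{1/4}+Cn^{1/2}A^{-1/4}. \tag{17}$$

*The inequality closes because $\mathbb E|u|^2$ is itself bounded by a problem of the form (10).* To see this, put

$$\bar\Pi=\mathbb E[\Pi\mid J',\xi']=\mathsf K^n\Pi,\qquad v=\bar\Pi\xi'.$$

We have $0\le\bar\Pi\le1$, $\|\bar\Pi\|_2^2\le1/\delta$, $|v|\le1$ and $v_N=0$. By (11), for every $B>0$,

$$\mathbb E|u|^2=\mathbb E(\xi',\bar\Pi\xi')\le\mathbb E\big[2(v,\xi)-|v|^2\big]\le\rho_N(B)+B\,\mathcal V(v). \tag{18}$$

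To bound $\mathcal V(v)$, let $\hat\Pi=\mathbb E_{\mathbb Q}[\bar\Pi\mid\tilde J,c]$. Since $t^{2n}(1-t)\le1/n$ on $[0,1]$, the spectral theorem applied to each matrix entry gives $\mathbb E_{\mathbb Q}\|\bar\Pi-\hat\Pi\|_2^2\le1/(n\delta)$. Estimate $v$ by $\hat\Pi c'/r$. The error is

$$\bar\Pi(\xi'-c'/r)+(\bar\Pi-\hat\Pi)c'/r.$$

Given $(J',\xi')$, the entries of $\xi'-c'/r$ are independent and centered, with variance at most $r^{-2}$. It follows that

$$\mathcal V_{\mathbb Q}(v)\le\frac{2}{r^2\delta}\Big(\frac1N+\frac1n\Big). \tag{19}$$

Let $\rho(A)=\limsup_N\rho_N(A)$. For an integer $B$, choose $\delta=B^{-4}$, $n=B^8$ and $A=B^{20}$. Equations (14) and (17)–(19) give

$$\rho(B^{20})\le\kappa\,\rho(B)+C/B. \tag{20}$$

Since $\rho$ is nonincreasing, $\kappa<1$ forces $\rho(A)\to0$ as $A\to\infty$.

A *decoder* is any measurable function $y(\tilde J,c)$ with $|y|\le L$. Its sensitivity $\Delta$ is defined by $\Delta^2=\mathbb E|y(\tilde J,c)-y(\tilde J,\tilde c)|^2$, where $c$ and $\tilde c$ are independent cues for the same pattern. The function $v=\mathbb E[y\mid\tilde J,\xi]$ satisfies $\mathcal V(v)\le\mathbb E|v-y|^2=\Delta^2/2$. Applying (11) to $tv$ and optimizing over $t$ gives

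$$[\mathbb E(y,\xi)]^2\le\rho_N(A)\,(L^2+A\Delta^2).$$

The decoder may also use random variables that are independent of $(\xi,\tilde J,c,\tilde c)$ and common to both runs, since we can condition on them when applying (11). Letting $N\to\infty$ and then $A\to\infty$, we obtain the first result.

**(I)** *Let $\alpha>\alpha_*$ and $0<r<1$. For the Gaussian couplings (8), every sequence of decoders with $|y|\le L$ and $\Delta\to0$ has $\mathbb E(y,\xi)\to0$.*

We return to the Hebbian couplings. For a tensor $T$, write $T[u,v]_i=\sum_{j,k}T_{ijk}u_jv_k$ and $\|T\|=\sup_{|u|,|v|\le1}|T[u,v]|$, so that $h(x)=\frac12J[x,x]$. With $m_u=(\xi^\mu,u)$, removal of the coinciding indices gives

$$T^\mu[u,v]=m_um_v\xi^\mu-\frac{m_vu+m_uv+(u,v)\xi^\mu}{N}+\frac{2\,\xi^\mu\circ u\circ v}{N^2}. \tag{21}$$

Here $\circ$ is the entrywise product, and the last term has norm at most $2N^{-3/2}|u||v|$.

For fixed $u,v,w$ in the unit ball, the variable $g=1+\sqrt N(|m_u|+|m_v|+|m_w|)$ has uniformly sub-Gaussian tails and is at most $4\sqrt N$. The symmetric variable $U=N(T^\mu[u,v],w)$ obeys $|U|\le CN^{-1/2}g^3\le Cg^2$. Hence $\mathbb Ee^{tU}\le1+C/N$ for a small constant $t$. Multiplying over the $P$ patterns and taking a union bound over a $1/6$-net for each of $u,v,w$, we get

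$$\|J\|\le C\quad\text{with overwhelming probability.} \tag{22}$$

The same argument applies to $\tilde J$.

We compare free energies by Lindeberg's replacement method [19], taking care that other patterns may condense. Call an admissible model *smooth* if the second and third derivatives of $\mathcal H$ in $h$, as multilinear forms for $\|\cdot\|_2$, are bounded uniformly in $x$, $h$ and $N$. Fix such a model, an interval $I$ and the pattern $\xi$. If $\nu$ gives no mass to $\{m\in I\}$, all partition functions below vanish, so assume that it gives positive mass.

Let $G^\mu$ be independent centered Gaussian tensors whose entries with $i<j<k$ are independent and have variance $N^{-4}$. They have the same mean and covariance as $T^\mu$. For a small constant $\theta>0$, consider the two field increments

$$\ell(x)=\tfrac12T^\mu[x,x]\,\mathbf 1\{|m^\mu(x)|\le\theta\}\qquad\text{or}\qquad \ell(x)=\tfrac12G^\mu[x,x]. \tag{23}$$

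Add either one to a field $h_0(x)$ that is independent of it. Let $\langle\cdot\rangle_0$ be the Gibbs average for $h_0$ on $\{m\in I\}$. Then $\log Z(I)$ changes by

$$X=\log\langle e^{D}\rangle_0,\qquad D(x)=\mathcal H(x,h_0)-\mathcal H(x,h_0+\ell).$$

Let $D_1$ and $D_2$ be the linear and quadratic Taylor terms of $D$ in $\ell$. Thus $D_1=-N(w,\ell)$, where $w=\nabla_h\mathcal H(x,h_0)$ has $|w|\le L$. Smoothness gives $|D-D_1|\le C\|\ell\|_2^2$ and $|D-D_1-D_2|\le C\|\ell\|_2^3$.

For the first increment in (23), put $g=1+\sqrt N(|m_x|+|m_w|)$. For the second, put $g=1+\sqrt N(|D_1|+\|\ell\|_2)$. In both cases $g$ has uniformly sub-Gaussian tails for each fixed $x$. For large $N$ we have, using (21) in the first case,

$$|D_1|\le CN^{-1/2}g^3,\qquad\|\ell\|_2\le CN^{-1/2}g^2,\qquad|D|\le C(1+\theta g^2), \tag{24}$$

with $C$ independent of $\theta\le1$. We fix $\theta$ so small that $\mathbb Ee^{8|D(x)|}\le C$, uniformly in $x$ and $h_0$.

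On $[0,1]$, the third derivative of $t\mapsto\log\langle e^{tD}\rangle_0$ is bounded in modulus by $8\langle|D|^3e^{|D|}\rangle_0\langle e^{|D|}\rangle_0$. Also $|X|\le\langle|D|e^{|D|}\rangle_0$ and $e^{|X|}\le\langle e^{|D|}\rangle_0$. Hölder's inequality and (24) therefore give

$$\mathbb EX=\mathbb E\Big[\langle D_1+D_2\rangle_0+\tfrac12\langle D_1^2\rangle_0-\tfrac12\langle D_1\rangle_0^2\Big]+O(N^{-3/2}),\qquad\mathbb E\big[X^2e^{|X|}\big]\le\frac CN. \tag{25}$$

Dropping the indicator in (23) changes the expected bracket by an exponentially small amount. After that, it depends only on the mean and covariance of the tensor. So the two choices in (23) give the same $\mathbb EX$ up to $O(N^{-3/2})$.

For a set $S\subset\{2,\dots,P\}$ of fixed size $k$, let $h_S$ be the field in which the patterns of $S\cup\{1\}$ enter in full and all others enter through the first increment in (23). Let $Z_S$ be its partition function on $\{m\in I\}$. Let $\tilde Z_S$ be the partition function with the Gaussian increments instead. Conditionally on the patterns in $S\cup\{1\}$, successive replacement shows that the means of $\log Z_S$ and $\log\tilde Z_S$ differ by $O(PN^{-3/2})=O(N^{1/2})$.

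Both quantities concentrate. Reveal the increments one at a time. By (25) and Jensen's inequality, each martingale difference $d$ has conditional exponential moment $\mathbb Ee^{td}\le1+Ct^2/N$ for $|t|\le1$. Deviations of size $\epsilon N$ thus have exponentially small probability.

The dependence on the $k$ patterns in $S$ is also negligible. By (3) and (21), changing $\tau N$ of their bits changes $\log\tilde Z_S$ by at most $C\sqrt\tau N+C$, so concentration in Hamming distance [20] applies. Consequently there is a number, depending on $\xi$ but not on $S$, from which $\log Z_S$ and $\log\tilde Z_S$ differ by at most $\epsilon N$ outside an event of exponentially small probability. There are only polynomially many $S$, so this holds for all of them at once.

It remains to compare $Z_S$ with $Z(I)$. With overwhelming probability, distinct patterns have mutual overlaps of modulus at most $N^{-1/4}$. A state in the ball then has $|m^\mu|>\theta$ for at most $k=\lceil2L^2/\theta^2\rceil$ patterns. Hence $h(x)=h_S(x)$ for some $S$ of size $k$, and $Z(I)\le\sum_SZ_S$.

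Conversely, fix $S$ and $\mu\notin S\cup\{1\}$, and let $h_0$ be $h_S$ without pattern $\mu$. The Gibbs weight of $\{|m^\mu|>\theta\}$ under $h_S$ equals

$$\langle\mathbf 1\{|m^\mu|>\theta\}\rangle_0\,/\,\langle e^D\rangle_0.$$

Its mean is exponentially small, by Cauchy–Schwarz and Hoeffding's inequality. Summing over $\mu$, we see that with overwhelming probability at least half of $Z_S$ comes from states where no truncation is active. Thus $Z(I)\ge Z_S/2$.

The Gaussian increments add up to the noise in (8), apart from a factor $1+O(N^{-2})$ that is immaterial by (22). We have proved the following comparison.

**(II)** *For a smooth admissible model there is a fixed $k$ with this property. Let $\tilde Z$ be defined by (4) with the couplings $\tilde J+\sum_{\mu=2}^{k+1}T^\mu$. For each interval $I$ and each $\epsilon>0$, with overwhelming probability,*

$$e^{-\epsilon N}\tilde Z(I)\le Z(I)\le e^{\epsilon N}\tilde Z(I). \tag{26}$$

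If the integral (4) is confined to $\max_{\mu\ge2}|m^\mu|\le\theta$, it lies between $Z_\emptyset/2$ and $Z_\emptyset$ with overwhelming probability. In this single-pattern sector, which is the one considered by the SCSNA, (26) therefore holds with $k=0$.

We can now exclude barriers. Suppose that $\alpha>\alpha_*$ and that, along a subsequence, some admissible model satisfies (5) with probability bounded away from zero.

We first make the model smooth. Absorb $\mathcal H(x,0)$ into $\nu$ and clip the remainder at $\pm CN$, which changes nothing on the event (22). The Lasry–Lions regularization [21] replaces a bounded function with Euclidean Lipschitz constant $l$ by one that differs from it by at most $tl^2$, has the same Lipschitz constant, and has a $(2/t)$-Lipschitz gradient. Apply it in $h$ with $l=L\sqrt N$, and then convolve with a Gaussian of variance $t$ per coordinate. The result is smooth, and it differs from the clipped energy by at most $(tL^2+\sqrt tL)N$. For small $t$, statement (II) shows that its $\tilde Z$ has a barrier with exponent $\epsilon/2$, with probability bounded away from zero.

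This probability can be raised to $1-o(1)$. Represent the bits of the $k+1$ patterns as signs of standard Gaussians, so that $\tilde Z$ is a function of one standard Gaussian vector. By Gaussian concentration [20], with probability tending to one this vector lies within Euclidean distance $N^{1/4}$ of the barrier event. Such a displacement moves at most $N^{3/4}$ coordinates by more than $N^{-1/8}$, so with probability tending to one it flips only $o(N)$ bits. It changes the noise tensor by $O(N^{-1/4})$ in the norm $\|\cdot\|$. Overlaps and fields therefore change by $o(1)$, uniformly on the ball. For any $a<a'<b'<b$ we conclude that

$$\tilde Z([a',b'])<e^{-\epsilon N/4}\tilde Z((b',\infty))\quad\text{with probability }1-o(1). \tag{27}$$

A barrier of this kind defines a decoder. Choose $r$ with $L\sqrt{2(1-r)}<(b'-a')/2$. Let $y$ be the mean of $x$ under the Gibbs measure of $\tilde Z$ conditioned on

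$$(c,x)>\tfrac12(a'+b'), \tag{28}$$

and let $y=0$ if this set has no mass. The decoder uses only $\tilde J$, the cue and the independent patterns $\xi^2,\dots,\xi^{k+1}$.

Since $|c-\xi|^2\to2(1-r)$, with probability tending to one the set (28) contains $\{m>b'\}$ and is contained in $\{m>a'\}$. By (27), $y$ is then exponentially close to the Gibbs mean on $\{m>b'\}$. That mean does not depend on the cue and has overlap at least $b'$ with $\xi$. Hence $\Delta\to0$ while $\liminf\mathbb E(y,\xi)\ge b'$, which contradicts (I).

Unbounded soft spins reduce to this case. Let $\phi$ be continuous with $\phi(t)/|t|^3\to\infty$ as $|t|\to\infty$. On the event (22), the interaction in (2) is at most $CN|x|^3\le C\sum_i|x_i|^3$ in modulus. The weight of $\{|x|>L\}$ is therefore at most

$$e^{-NL^2}\Big(\int e^{-\beta\phi(t)+C|t|^3+t^2}dt\Big)^N.$$

The box $\{\xi_ix_i\in[a,b]\text{ for all }i\}$ alone gives $Z([a,b])\ge e^{-CN}$. For large $L$, a barrier on $\mathbb R^N$ thus implies a barrier on the ball. This establishes the upper limit.

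**(III)** *Let $\alpha>\alpha_*$, and fix $0<a<b$ and $\epsilon>0$. For the Hebbian couplings (1) and any admissible model, the probability of the barrier (5) tends to zero. This remains true in the single-pattern sector, for every sufficiently small fixed $\theta$. The probability of (5) also tends to zero for the Langevin network (2) on $\mathbb R^N$, for every $\beta>0$ and every continuous $\phi$ with $\phi(t)/|t|^3\to\infty$.*

Statement (III) has a zero-temperature form. Let $\Sigma$ be a pattern-independent subset of the ball, and let $R(x,h)$ be pattern independent and Lipschitz in both arguments for $|\cdot|$, uniformly in $N$. For $\alpha>\alpha_*$, with probability tending to one,

$$\inf_{x\in\Sigma,\ a\le m(x)\le b}R(x,h(x))\le\inf_{x\in\Sigma,\ m(x)>b}R(x,h(x))+\epsilon. \tag{29}$$

To prove it, let $\nu$ count the points of a $\tau$-net in $\Sigma$, and take $\mathcal H=\beta NR$. If (29) fails and (22) holds, then

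$$Z([a,b-\tau])\le(1+2L/\tau)^Ne^{-\beta N(\epsilon-C\tau)}Z((b-\tau,\infty)),$$

and the last partition function is positive. This is a barrier when $\tau$ is small and $\beta$ is large.

In particular, take $R=|x-F(h-\Gamma x)|$ with any fixed Lipschitz $F$ and any fixed reaction coefficient $\Gamma$. If this TAP or analog network equation has a solution in the ball with overlap above $b$, it also has solutions up to error $\epsilon$ in each fixed window $[a,b]$. Above $\alpha_*$, no such transfer function isolates a retrieval solution by a gap in the overlap.

We turn to the construction for $\alpha<\alpha_*$. By (7), the number

$$q=\sup\{t\in(0,1]:\psi(t^2/2\alpha)>t\}$$

is well defined and smaller than one. With $s=q^2/2\alpha$ we have $\psi(s)=q$ and $2s\psi'(s)\le q$. By analyticity, $\psi(t^2/2\alpha)>t$ on an interval immediately to the left of $q$.

We need two elementary bounds on $q$. Put $\omega=\sqrt s z$. Shifting the Gaussian in (6) gives

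$$1-q=e^{-s/2}\,\mathbb E\,\mathrm{sech}\,\omega,\qquad \psi'(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}^3\omega.$$

Gaussian integration by parts for $\mathrm{sech}\,\omega\tanh\omega$, together with $\omega\tanh\omega\ge\tanh^2\omega$, gives $2\psi'(s)-(1-q)\ge(1-q-\psi'(s))/s$. Using also $2s\psi'(s)\le q$ and $\cosh\omega\le e^{\omega^2/2}$, we obtain

$$\frac{2s(s+1)}{2s+1}\le\frac q{1-q}\le e^{s/2}\sqrt{1+s}-1. \tag{30}$$

The left side is concave in $s$, the right side is convex, and both vanish at zero. At $s=1$ the left side is the larger, because $2e<49/9$. So (30) requires $s>1$. It then gives $q>s/(1+s)$ and $2s(1-q)\le q(2s+1)/(s+1)<3q^2$. Hence

$$q>\tfrac12,\qquad1-q<3\alpha. \tag{31}$$

Take $\nu$ uniform on $\{\pm1\}^N$ and $\mathcal H=-\frac\beta3\sum_ix_ih_i$, at the Nishimori temperature $\beta=1/\alpha$. This model is smooth. Put $\zeta(t)=t^3/6\alpha$. The exponent in $\tilde Z$ is

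$$H_G(x)+N\sum_{\mu=1}^{k+1}\zeta(m^\mu)+O(1),$$

where $H_G$ is centered Gaussian with covariance $N\zeta((x,x'))+O(1)$.

For an upper bound, fix all $k+1$ overlaps, with $m>\max(\frac12,1-3\alpha)$, and put $s_m=\zeta'(m)$. Following Guerra [22], interpolate between $H_G$ and $\sqrt{s_m}\sum_iz_ix_i$ on this set of states. For $-1\le t\le1$,

$$\zeta(t)-\zeta(m)-s_m(t-m)=\frac{(t-m)^2(t+2m)}{6\alpha}\ge0.$$

So the mean logarithm of the partition function for $H_G$, divided by $N$, exceeds that for the linear field by at most $\frac12[\zeta(1)-\zeta(m)-(1-m)s_m]+o(1)$.

Now release the overlap constraints with Lagrange multipliers $s_m$ for $m$ and $m^\mu$ for each of the others. The law of large numbers for the $k+1$ patterns and the bound $(\log\cosh)''\le1$ show that the contribution to $N^{-1}\log\tilde Z$ is at most

$$\Psi(m)+\sum_{\mu=2}^{k+1}\Big[\zeta(m^\mu)-\tfrac12(m^\mu)^2\Big]+o(1), \tag{32}$$

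where

$$\Psi(m)=\mathbb E\log\cosh(s_m+\sqrt{s_m}z)-\tfrac12s_m(1+m)+\tfrac12\zeta(m)+\tfrac12\zeta(1).$$

On the hypercube, $m\pm m^\mu\le N^{-1}\sum_i|\xi_i\pm\xi_i^\mu|=1+o(1)$. Thus $|m^\mu|<3\alpha$, and the sum in (32) is nonpositive. Moreover,

$$\Psi'(m)=\tfrac12\zeta''(m)\,[\psi(s_m)-m].$$

By (31), we can choose $a<b<q$ so that (32) applies, and $\Psi$ is strictly increasing, on $[a,q]$. The overlaps take polynomially many values, so Gaussian concentration gives, in probability,

$$N^{-1}\log\tilde Z([a,b])\le\Psi(b)+o(1). \tag{33}$$

For the lower bound we use two published theorems. By the Parisi formula [23], for $\gamma\ge0$ the quantity $N^{-1}\log\int e^{H_G+\gamma Nm}d\nu$ converges to the minimum of the Parisi functional over probability measures on $[0,1]$. The $O(1)$ term in the covariance does not affect the limit. At the point mass $\delta_q$ the functional equals

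$$\mathbb E\log\cosh(\gamma+\sqrt s z)+\tfrac12[\zeta(1)-\zeta(q)-(1-q)s]. \tag{34}$$

By Proposition 1.1 of Jagannath and Tobasco [24], $\delta_q$ is the minimizer if and only if $t=q$ minimizes $\int_t^1\zeta''(t')[\chi(t')-t']\,dt'$ on $[0,1]$. Here

$$\chi(t)=\mathbb E\big[\mathbb E(\tanh X_{\max(t,q)}\mid X_t)^2\big],\qquad dX_t=\mathbf 1_{t\ge q}\,\zeta''(t)\tanh X_t\,dt+\sqrt{\zeta''(t)}\,dB_t,$$

with $X_0=\gamma$ and $B_t$ a Brownian motion.

We verify this criterion at $\gamma=s$. For $t\ge q$, the process is the Doob transform of time-changed Brownian motion by $\cosh$. Its symmetrized density is therefore proportional to $\cosh(x)\,e^{-x^2/2\zeta'(t)}$, and $\chi(t)=\psi(\zeta'(t))\le t$. For $t\le q$, the Hermite expansion expresses $\chi$ as a power series in $(t/q)^2$ with nonnegative coefficients. So $\chi$ is convex there, with $\chi(q)=q$ and $\chi'(q)=2s\psi'(s)/q\le1$. Hence $\chi(t)\ge t$ for $t\le q$, and the criterion holds.

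Thus (34) is an upper bound for all $\gamma\ge0$ and is exact at $\gamma=s$, where its slope is $q$. By Chernoff's bound, $m$ concentrates at $q$ under the Gibbs measure with $\gamma=s$. Restrict to $m$ near $q$, remove the term $sNm$, and insert $N\zeta(m)$. The other $k$ patterns are independent of the resulting measure, so by Jensen's inequality they lower the logarithm of the partition function by at most $o(N)$. We obtain, in probability,

$$N^{-1}\log\tilde Z((b,\infty))\ge\Psi(q)-o(1). \tag{35}$$

Since $\Psi(q)>\Psi(b)$, Eqs. (33) and (35) give a barrier. For this model, the centering numbers in the proof of (II) do not depend on $\xi$, by gauge symmetry. The barrier therefore holds for the Hebbian couplings with overwhelming probability, and hence for all $P$ patterns at once.

Finally, replace the Ising spins by soft spins in the potential $\phi(t)=d(t^2-1)^2$, and normalize the product measure with density proportional to $e^{-\beta\sum_i\phi(x_i)}$. The sign vector $\sigma$ of $x$ is uniform and independent of the moduli $|x_i|$. On the event (22), states with $|x-\sigma|\le\tau$ have overlaps within $\tau$, and interaction energy within $C\tau N$, of those of $\sigma$. For any $A>0$, the remaining states have total weight at most

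$$e^{-A\tau^2N}\Big(\mathbb E\,e^{A(|x_1|-1)^2+C|x_1|^3}\Big)^N,$$

and the expectation tends to $e^C$ as $d\to\infty$. Choosing $\tau$ small, then $A$ large, then $d$ large preserves the barrier on $[a+\tau,b-\tau]$. We arrive at the matching construction.

**(IV)** *For every $0<\alpha<\alpha_*$ there are $d>0$, $0<a<b$ and $\epsilon>0$ with the following property. The Langevin network (2) with Hebbian couplings, $\beta=1/\alpha$ and $\phi(t)=d(t^2-1)^2$ has the barrier (5) for all $P$ patterns simultaneously, with probability tending to one.*

With $k=0$, the same Ising calculation and the decoder (28) show that (I) fails for $\alpha<\alpha_*$ when $r$ is close to one. The threshold in (I) is therefore sharp as well.

In conclusion, when capacity is measured by extensive free-energy barriers in the overlap, its supremum over temperatures and continuous potentials of faster than cubic growth is exactly $\alpha_*$. No admissible cost built from the local fields does better, including the costs of non-monotonic analog networks. The gain over the replica-symmetric value for binary neurons at zero temperature is thus limited to about 23%. The case $\alpha=\alpha_*$ is left open, and the bound (I) on unrestricted decoders is proved only for Gaussian crosstalk. The absence of a barrier in the overlap does not exclude slow glassy relaxation above $\alpha_*$, such as that reported in Ref. [6].

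---

[1] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[2] M. Shiino and T. Fukai, J. Phys. A **25**, L375 (1992); Phys. Rev. E **48**, 867 (1993).

[3] M. Morita, Neural Networks **6**, 115 (1993).

[4] A. Ichiki and M. Shiino, arXiv:cond-mat/0608103.

[5] E. Gardner, J. Phys. A **20**, 3453 (1987); L. F. Abbott and Y. Arian, Phys. Rev. A **36**, 5091 (1987).

[6] Y. Sumikawa and Y. Kabashima, arXiv:2604.03115.

[7] C. M. Newman, Neural Networks **1**, 223 (1988).

[8] A. Bovier and B. Niederhauser, arXiv:cond-mat/0108235.

[9] F. Camilli, P. Contucci, and E. Mingione, arXiv:2610.32618; A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, arXiv:2611.03306.

[10] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).

[11] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová, arXiv:1701.08010.

[12] R. Thériault and D. Tantari, SciPost Phys. **17**, 040 (2024).

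[13] M. Celentano, A. Montanari, and Y. Wu, arXiv:2002.12903; A. Montanari and Y. Wu, arXiv:2201.05101.

[14] T. R. Kirkpatrick and D. Thirumalai, Phys. Rev. B **36**, 5388 (1987); F. Krzakala and L. Zdeborová, J. Chem. Phys. **134**, 034513 (2011).

[15] S. Franz and G. Parisi, J. Phys. I (France) **5**, 1401 (1995); A. El Alaoui, A. Montanari, and M. Sellke, arXiv:2307.04659.

[16] T. Kim, arXiv:2608.14369.

[17] D. Guo, Y. Wu, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011).

[18] Y. Chen and R. Eldan, arXiv:2203.04163.

[19] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[20] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[21] J.-M. Lasry and P.-L. Lions, Israel J. Math. **55**, 257 (1986).

[22] F. Guerra, Fields Inst. Commun. **30**, 161 (2001).

[23] D. Panchenko, Ann. Probab. **42**, 946 (2014).

[24] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017), arXiv:1504.02731.
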